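\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\M}{\mathbb M}
\newcommand{\cV}{\mathcal V_1}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of a Corrected Size Theorem\\ for the Score Test of Model Incompleteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete choice model may be complete under a null hypothesis and incomplete under the alternative. Chen and Kaido propose a score test for this situation, and their main theorem states that its null rejection probability converges to the nominal level. The statement is false as printed. Its proof uses an orthogonality identity and an equicontinuity property, and we show by example that the conclusion can fail without either. With these two properties as hypotheses, we prove the conclusion at every level at which it is true. The proof is elementary: one bisection inequality replaces capacities, bracketing entropy, concentration bounds, and a separate consistency theorem. We also show that, given equicontinuity, orthogonality is necessary at every level below one half, and that it can be dropped if the statistic is weighted by the efficient information.
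\end{abstract}

\section{Introduction}
Many economic models predict a set of outcomes. An entry game, for example, can have several equilibria when the firms interact, although it has only one when they do not. Chen and Kaido (2022), henceforth CK, use this asymmetry to test for incompleteness. They estimate a nuisance parameter $\delta$ in the complete null model, insert the estimate into a score for the parameter of interest $\beta$, and compare the resulting statistic $\hat S_n$ with a critical value $c_\alpha$. Their Theorem 3.1 asserts that, under their Assumptions 1--6 and the null hypothesis,
\begin{equation}\label{eq:claim}
\lim_{n\to\infty}P(\hat S_n>c_\alpha)=\alpha
\end{equation}
for every $\alpha\in(0,1)$.\footnote{Our comments concern the version of CK in which the statistic is weighted by the second moment matrix of the $\beta$-score, as in Section \ref{ssec:test} below. We have not examined other versions.}

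We cannot prove this assertion as it stands, because it is false in three ways. First, CK's proof claims that the derivative $D$ of the expected score with respect to $\delta$ is zero. In a symmetric case of their entry game, all six assumptions hold, $D\ne0$, and the nominal 5\% test has limiting rejection probability 2.2\%. Second, their proof invokes stochastic equicontinuity of the score, which the assumptions do not imply. We give a model that satisfies all six assumptions and has $D=0$, in which the 5\% test has limiting rejection probability 26\%. Third, the reference distribution can have an atom at zero. Levels above the mass $\bar\alpha\ge1/2$ that it puts on $(0,\infty)$ are then not attained.

This paper gives a short proof of the statement that remains. Theorem \ref{thm:size} adds the two properties that CK's proof uses and shows that the limit in \eqref{eq:claim} is $\min\{\alpha,\bar\alpha\}$. The main work, here as in CK, is to show that the estimator of $\delta$ is $\sqrt n$-consistent. We observe that the best constant in a suitable maximal inequality is trivially finite for each $n$, and that halving the index set bounds this constant by a fraction of itself plus a number free of $n$. The rate then follows from Markov's inequality, applied on the whole parameter space at once. The deepest probabilistic result used is the central limit theorem for i.i.d.\ vectors.

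Theorem \ref{thm:general} covers the case $D\neq0$, which occurs in the entry game. It shows that the original test is then strictly conservative for every $\alpha<1/2$. It also shows that changing the weighting matrix restores \eqref{eq:claim}.

\subsection{Relation to the Literature}
CK construct their score from the least favorable pairs of Huber and Strassen (1973) and Kaido and Zhang (2019), and their one-sided statistic follows Silvapulle and Silvapulle (1995). To obtain the rate of the estimator, they prove a uniform law of large numbers for capacities, using Choquet integrals, bracketing numbers, and a tail bound of Talagrand (1994). They deduce consistency and then apply Corollary 3.2.6 of van der Vaart and Wellner (1996). Their rate statement also covers local alternatives. The size theorem does not need that extension, and we do not treat it.

The shortest alternative route we know is the likelihood theory in van der Vaart (1998, Theorem 5.39 and Corollary 5.53). It takes consistency as an input and rests on the bracketing maximal inequality of his Chapter 19. We need neither, but we borrow the division into shells and the completion of the square from his Theorems 5.52 and 5.23. The inequality in Lemma \ref{lem:bisect} is not new. Its proof is Kolmogorov's dyadic chaining argument collapsed into one step; see van der Vaart and Wellner (1996, Section 2.2) for the usual form. Ibragimov and Has'minskii (1981) also control likelihood processes through moments of their increments.

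The correct variance of a score with estimated nuisance parameters is classical (Neyman, 1959; Pierce, 1982), so the reweighted test is not a new proposal. Fogarty (2026), settling a conjecture of Ehm and Kr\"uger (2018), shows that overstating a Gaussian covariance makes a test with a convex acceptance region conservative at levels below $1/2$. In Theorem \ref{thm:general} (ii) we follow his use of Ehrhard's inequality and add an argument for strictness. That inequality is used nowhere else.

\section{Set-up}
The outcome $Y$ lies in a finite set $\mathcal Y$, and $X$ is a vector of covariates. The parameter is $\theta=(\beta,\delta)$, with $\beta\in\R^d$ and $\delta\in\Theta_\delta\subset\R^k$. The model requires $Y\in G(U|X;\theta)$ for a latent variable $U\sim F_\theta$ and leaves the selection from this set unspecified. Each $\theta$ therefore allows a set $\mathfrak q_\theta$ of conditional densities of $Y$ given $X$.

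Under the null hypothesis $\beta=\beta_0$, this set has one element, which we write as $q_\delta$. For an alternative $\beta$, CK's least favorable density $q_{\beta,\delta}$ minimizes, for each $x$,
\begin{equation}\label{eq:lf}
\sum_{y\in\mathcal Y}\big(q_\delta(y|x)+q(y|x)\big)\ln\Big(1+\frac{q(y|x)}{q_\delta(y|x)}\Big)
\end{equation}
over $q\in\mathfrak q_{\beta,\delta}$. Our theorems use the family $q_{\beta,\delta}$ only through the assumptions of Section \ref{sec:testing}.

The observations $(Y_i,X_i)$, $i\le n$, are i.i.d.\ with conditional density $q_{\delta_0}$, and $P$ and $E$ refer to this law. We write $\Pn f=n^{-1}\sum_i f(Y_i,X_i)$ and $\Gn f=\sqrt n(\Pn f-Ef)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The maximum norm is denoted by $|\cdot|$.

\subsection{Motivating examples}
Both examples have no covariates, $d=k=1$, and $\beta_0=\delta_0=0$. Both satisfy CK's Assumptions 1--6 and use the exact restricted maximum likelihood estimator. Appendix \ref{app:examples} verifies these facts and the limits below.

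\begin{example}[A Symmetric Entry Game]\label{ex:game}
Firm $j\in\{1,2\}$ chooses $y^{(j)}\in\{0,1\}$ and earns $y^{(j)}(\delta+\beta y^{(-j)}+U^{(j)})$. The shocks are independent standard normal variables, $\beta\in[-1,0]$, and $\delta\in[-1,1]$. The outcome is a pure strategy Nash equilibrium. For $\alpha<1/2$,
\begin{equation}\label{eq:ex1}
P(\hat S_n>c_\alpha)\to\Phi\big(-z_\alpha\sqrt{3/2}\big)<\alpha .
\end{equation}
\end{example}

\begin{example}[A Rotating Score]\label{ex:rotate}
Let $\mathcal Y=\{1,\sqrt2,\sqrt3,\sqrt6\}$ and $q_\delta(y)\propto e^{\delta y}$. The functions orthogonal to $1$ and $y$ form a plane, and the score for $\beta$ is a unit vector in this plane. It turns so quickly as $\delta\to0$ that, at the estimated $\delta$, it points along the sampling error. For $\alpha<1/2$,
\begin{equation}\label{eq:ex2}
P(\hat S_n>c_\alpha)\to\exp(-z_\alpha^2/2)>\alpha .
\end{equation}
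\end{example}

\section{Testing Hypotheses}\label{sec:testing}
\subsection{Restricted Maximum Likelihood Estimator}
Let $\M_n(\delta)=\Pn\ln q_\delta$ and $\M(\delta)=E\ln q_\delta$. The first assumption collects what we need from CK's Assumptions 3 and 5.\footnote{Interiority of $\delta_0$ is implicit in CK's differentiability conditions. CK define $\hat\delta_n$ as a maximizer of $\M_n$, which satisfies (v). Their Assumption 3 (iii) is printed with an infimum in place of the supremum, and in that form it holds for every estimator.}

\begin{assumption}\label{as:null}
(i) $\Theta_\delta$ is compact, and $\delta_0$ is an interior point.
(ii) The densities are positive, and $|\ln q_\delta(y|x)-\ln q_\gamma(y|x)|\le L|\delta-\gamma|$ for a constant $L$ and all $\delta,\gamma,y,x$.
(iii) If $\delta\ne\delta_0$, then $q_\delta\ne q_{\delta_0}$ with positive probability.
(iv) $\M$ is twice continuously differentiable at $\delta_0$, with negative definite Hessian.
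(v) $\M_n(\hat\delta_n)\ge\sup_\delta\M_n(\delta)-o_P(1/n)$.
\end{assumption}

\begin{proposition}\label{prop:rate}
Under Assumption \ref{as:null}, $\sqrt n(\hat\delta_n-\delta_0)=O_P(1)$.
\end{proposition}

\subsection{Score Tests}\label{ssec:test}
Locally, the alternatives $\beta-\beta_0$ form a convex cone $\cV$. We write $a_\delta$ and $b_\delta$ for the scores for $\beta$ and $\delta$ at $(\beta_0,\delta)$, which CK denote by $s_\beta$ and $s_\delta$. The next assumption restates their Assumptions 2 and 6.\footnote{CK require the score to be unique, which amounts to $\cV$ spanning $\R^d$. Including $h=0$ in (i) makes explicit that $b_\delta$ is the score of the null model. Only Theorem \ref{thm:general} uses that case.}

\begin{assumption}\label{as:score}
(i) $\cV$ spans $\R^d$. For each $\delta$ near $\delta_0$, the scores are square integrable and, for all $h\in\cV\cup\{0\}$ and $v\in\R^k$,
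\begin{equation}\label{eq:dqm}
q_{\beta_0+\tau h,\delta+\tau v}^{1/2}=q_\delta^{1/2}\big(1+\tfrac\tau2(h'a_\delta+v'b_\delta)\big)+o(\tau)\quad\text{as }\tau\downarrow0,
\end{equation}
in $L^2$ of counting measure on $\mathcal Y$ times the law of $X$.
(ii) $m(\delta)=Ea_\delta$ is differentiable near $\delta_0$.
(iii) With $s(\delta)=(a_\delta',b_\delta')'$, the matrix $E[s(\delta)s(\delta)']$ is continuous in $\delta$, and $\Pn[s(\delta)s(\delta)']$ converges to it in probability, uniformly in $\delta$.
(iv) $V_0=E[a_{\delta_0}a_{\delta_0}']$ is nonsingular.
\end{assumption}

Let $D$ be the derivative of $m$ at $\delta_0$. Put $I=E[s(\delta_0)s(\delta_0)']$ and $\hat I=\Pn[s(\hat\delta_n)s(\hat\delta_n)']$. We label their blocks by $\beta$ and $\delta$, so that $V_0=I_{\beta\beta}$. For positive definite $V$, define
\[
S(x,V)=x'V^{-1}x-\inf_{h\in\cV}(x-h)'V^{-1}(x-h).
\]
With $Z\sim N(0,V)$, let
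\[
c_\alpha(V)=\inf\{c:P(S(Z,V)\le c)\ge1-\alpha\},\qquad \bar\alpha(V)=P(S(Z,V)>0).
\]
CK's statistic and critical value are
\[
\hat S_n=S(g_n,\hat I_{\beta\beta}),\qquad g_n=\sqrt n\,\Pn a_{\hat\delta_n},\qquad c_\alpha=c_\alpha(V_0).
\]
Any consistent estimator of $V_0$ may replace $\hat I_{\beta\beta}$. A statistic may be defined arbitrarily when an estimated matrix is singular.

\subsection{Asymptotic Properties}
The following condition is the $n^{-1/2}$-local form of the stochastic equicontinuity that CK invoke in their proof.

\begin{assumption}\label{as:equi}
$\Gn(a_{\delta_n}-a_{\delta_0})=o_P(1)$ for every sequence $\delta_n=\delta_0+O_P(n^{-1/2})$, random or not.
\end{assumption}

By Lemma \ref{lem:bisect}, it holds if $\delta\mapsto a_\delta(y,x)$ is Lipschitz near $\delta_0$, uniformly in $(y,x)$. We can now state the corrected size theorem. All proofs are in Appendix \ref{app:proofs}.

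\begin{theorem}\label{thm:size}
Suppose Assumptions \ref{as:null}--\ref{as:equi} hold and $D=0$. Then, for every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}P(\hat S_n>c_\alpha)=\min\{\alpha,\bar\alpha(V_0)\}.
\]
\end{theorem}

We always have $\bar\alpha\ge1/2$, and $\bar\alpha=1$ for unrestricted alternatives. Thus \eqref{eq:claim} holds for all $\alpha\le1/2$, and for all $\alpha$ in the unrestricted case. Example \ref{ex:game} satisfies every hypothesis except $D=0$, and Example \ref{ex:rotate} satisfies every hypothesis except Assumption \ref{as:equi}. The next result describes what happens without orthogonality.

\begin{theorem}\label{thm:general}
Suppose Assumptions \ref{as:null}--\ref{as:equi} hold. Then $I_{\delta\delta}$ is nonsingular, $D=-I_{\beta\delta}$, and
\[
g_n\leadsto N(0,V_*),\qquad V_*=I_{\beta\beta}-I_{\beta\delta}I_{\delta\delta}^{-1}I_{\delta\beta}.
\]
(i) If $V_*$ is nonsingular and $\hat V_*=\hat I_{\beta\beta}-\hat I_{\beta\delta}\hat I_{\delta\delta}^{-1}\hat I_{\delta\beta}$, then for every $\alpha\in(0,1)$,
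\[
\lim_{n\to\infty}P\big(S(g_n,\hat V_*)>c_\alpha(V_*)\big)=\min\{\alpha,\bar\alpha(V_*)\}.
\]
(ii) If $D\ne0$ and $0<\alpha<1/2$, then $\lim_nP(\hat S_n>c_\alpha)$ exists and is strictly less than $\alpha$.
\end{theorem}

Under Assumptions \ref{as:null}--\ref{as:equi}, therefore, \eqref{eq:claim} holds at a given $\alpha<1/2$ if and only if the two scores are uncorrelated. CK arrive at $D=0$ by differentiating the first-order condition for $\delta$ with respect to $\beta$. That step holds $\delta$ fixed, whereas the maximizing $\delta$ generally moves with $\beta$.

\section{Concluding Remarks}
The size of the score test is a question about a complete parametric model, and elementary moment bounds suffice to answer it. For scores that are uniformly Lipschitz in the nuisance parameter, CK's test does not over-reject asymptotically at conventional levels, but it under-rejects whenever the two scores are correlated. Weighting by $\hat V_*$ removes the discrepancy and still requires fitting only the null model.

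\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Chen, S. and H. Kaido (2022): ``Robust Tests of Model Incompleteness in the Presence of Nuisance Parameters,'' arXiv:2208.11281.
\item Ehm, W. and F. Kr\"uger (2018): ``Forecast Dominance Testing via Sign Randomization,'' \emph{Electronic Journal of Statistics}, 12, 3758--3793.
\item Ehrhard, A. (1983): ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Mathematica Scandinavica}, 53, 281--301.
\item Fogarty, C. B. (2026): ``Gaussian Comparison above the Median,'' arXiv:2607.06874.
\item Huber, P. J. and V. Strassen (1973): ``Minimax Tests and the Neyman--Pearson Lemma for Capacities,'' \emph{Annals of Statistics}, 1, 251--263.
\item Ibragimov, I. A. and R. Z. Has'minskii (1981): \emph{Statistical Estimation: Asymptotic Theory}, Springer.
\item Kaido, H. and Y. Zhang (2019): ``Robust Likelihood Ratio Tests for Incomplete Economic Models,'' arXiv:1910.04610.
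\item Neyman, J. (1959): ``Optimal Asymptotic Tests of Composite Statistical Hypotheses,'' in \emph{Probability and Statistics: The Harald Cram\'er Volume}, Wiley, 213--234.
\item Pierce, D. A. (1982): ``The Asymptotic Effect of Substituting Estimators for Parameters in Certain Types of Statistics,'' \emph{Annals of Statistics}, 10, 475--478.
\item Silvapulle, M. J. and P. Silvapulle (1995): ``A Score Test against One-Sided Alternatives,'' \emph{Journal of the American Statistical Association}, 90, 342--349.
\item Talagrand, M. (1994): ``Sharper Bounds for Gaussian and Empirical Processes,'' \emph{Annals of Probability}, 22, 28--76.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.
\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\end{list}

\appendix
\section{Notation and Preliminaries}
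We translate the parameter so that $\delta_0=0$, and write $a=a_0$, $b=b_0$, and $\ell_\delta=\ln(q_\delta/q_0)$. Expectation under $q_\delta$ is $E_\delta f=E[fe^{\ell_\delta}]$. The $L^p(P)$ norm is $\|\cdot\|_p$, and diameters refer to the maximum norm.

The two square-root densities in \eqref{eq:dqm} have norm one. Taking squared norms and comparing terms of order $\tau$ gives $E_\delta[h'a_\delta+v'b_\delta]=0$. The pairs $(h,v)$ span $\R^{d+k}$, so
\begin{equation}\label{eq:mean}
E_\delta a_\delta=0,\qquad E_\delta b_\delta=0\qquad\text{for $\delta$ near }0 .
\end{equation}

We use two moment bounds. For random variables $\xi_j$, a bounded function $f$, and an integer $r\ge1$,
\begin{equation}\label{eq:moments}
\Big\|\max_{j\le N}|\xi_j|\Big\|_{2r}\le N^{1/(2r)}\max_{j\le N}\|\xi_j\|_{2r},
\qquad
\|\Gn f\|_{2r}\le2r\sup|f|.
\end{equation}
The first follows by bounding a maximum by a sum. For the second, expand $E(\Gn f)^{2r}$. A term vanishes if some observation occurs in it exactly once, so each remaining term involves at most $r$ observations. There are at most $n^rr^{2r}$ such terms, and each is at most $n^{-r}(2\sup|f|)^{2r}$.

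\section{Details on the Examples}\label{app:examples}
Besides the conditions restated in Section \ref{sec:testing}, CK assume that $\mathfrak q_{\beta,\delta}$ excludes $q_\delta$ for alternatives $\beta$ near $\beta_0$, that $\ln q_\delta$ is bounded, and that the density of $F_\theta$ is $L^1$-Lipschitz in $\theta$. In both examples, $F_\theta$ does not depend on $\theta$, and $q_\delta$, $\delta\in[-1,1]$, is a positive, smooth, identified family on four points with positive Fisher information. This gives CK's Assumptions 1 (i) and 3--5. The scores are uniformly bounded functions on a finite set, so the uniform law of large numbers in their Assumption 6 holds. We check the remaining conditions below.

\subsection{A Symmetric Entry Game}
Let $N=Y^{(1)}+Y^{(2)}$. Under any selection, $N=0$ has probability $(1-\Phi(\delta))^2$ and $N=2$ has probability $\Phi(\delta+\beta)^2$. The latter shows that $q_\delta\notin\mathfrak q_{\beta,\delta}$ for $\beta<0$. The convex set $\mathfrak q_{\beta,\delta}$ and the strictly convex objective \eqref{eq:lf} are invariant under exchanging the firms. Hence the least favorable density divides the remaining mass equally between $(1,0)$ and $(0,1)$.

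This density is smooth and positive, so \eqref{eq:dqm} holds with $\cV=(-\infty,0)$ and
\[
a_\delta=\phi(\delta)\Big(\frac{2\cdot1\{N=2\}}{\Phi(\delta)}-\frac{1\{N=1\}}{1-\Phi(\delta)}\Big).
\]
Both scores are smooth in $\delta$, and $V_0=6\phi(0)^2=3/\pi$. Thus all of CK's assumptions hold, as does Assumption \ref{as:equi}. However, $D=-4\phi(0)^2=-2/\pi$.

The limit can be computed directly. With probability tending to one, $\Phi(\hat\delta_n)$ equals $\hat p=\Pn N/2$. Substituting $1\{N=2\}=Y^{(1)}Y^{(2)}$ and $1\{N=1\}=N-2Y^{(1)}Y^{(2)}$ gives
\[
g_n=\frac{2\phi(\hat\delta_n)}{\hat p(1-\hat p)}\,\sqrt n\,\Big(\Pn\big[(Y^{(1)}-\tfrac12)(Y^{(2)}-\tfrac12)\big]-(\hat p-\tfrac12)^2\Big).
\]
The leading factor tends to $8\phi(0)$ in probability. The product in brackets has mean zero and variance $1/16$, and $(\hat p-\frac12)^2=O_P(1/n)$. Hence $g_n\leadsto N(0,2/\pi)$, while $\hat I_{\beta\beta}\to3/\pi$ in probability. Since $\hat S_n=\min\{g_n,0\}^2/\hat I_{\beta\beta}$ and $c_\alpha=z_\alpha^2$, we obtain \eqref{eq:ex1}.

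\subsection{A Rotating Score}
Apply the Gram--Schmidt procedure to $1,y,y^2,y^3$ in $L^2(q_\delta)$, and let $w_\delta:\mathcal Y\to\R^2$ consist of the last two orthonormal functions. It is smooth in $\delta$. Because $q_0/q_\delta$ is proportional to $e^{-\delta y}=1-\delta y+O(\delta^2)$, orthogonality gives
\begin{equation}\label{eq:w}
Ew_\delta=O(\delta^2).
\end{equation}

Let $\Delta$ be the set of $\delta\ne0$ such that $E_\delta Y$ is the mean of some sample from $\mathcal Y$ of size at most $\delta^{-4}$. The points of $\mathcal Y$ are linearly independent over the rationals, so this mean determines the empirical distribution $p_\delta$ of the sample. Since $E_\delta Y$ is strictly increasing in $\delta$, only finitely many points of $\Delta$ lie outside any neighborhood of zero. We can therefore choose a smooth map $u$ from $\R\setminus\{0\}$ to the unit circle such that, for each $\delta\in\Delta$, the vector $\sum_yp_\delta(y)w_\delta(y)$ is a nonnegative multiple of $u(\delta)$. Put $u(0)=(1,0)'$.

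For $\beta$ in a small interval $[0,\epsilon]$, define the positive densities
\[
q_{\beta,\delta}=\begin{cases}q_\delta\,(1+\beta u(\delta)'w_\delta)&\text{if }\beta<\delta^2,\\ q_\delta\,(1+\beta u(0)'w_\delta)&\text{if }\beta\ge\delta^2.\end{cases}
\]
Generate $Y$ by applying the quantile function of $q_{\beta,\delta}$ to a uniform variable $U$. Then $\mathfrak q_{\beta,\delta}=\{q_{\beta,\delta}\}$, which excludes $q_\delta$ when $\beta>0$.

A ray from $(0,\delta)$ with $\delta\ne0$ starts in the first region, and a ray from $(0,0)$ with $h>0$ starts in the second. Hence \eqref{eq:dqm} holds at every $\delta$, with $\cV=(0,\infty)$, $a_\delta=u(\delta)'w_\delta$, and $b_\delta=y-E_\delta Y$. The moments of the scores are smooth away from zero. As $\delta\to0$, orthonormality gives $Ea_\delta^2\to1=V_0$ and $E[a_\delta b_\delta]\to0=E[ab]$, while \eqref{eq:w} gives $m(\delta)=O(\delta^2)$. Thus all of CK's assumptions hold, and $D=0$.

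By Proposition \ref{prop:rate}, $\hat\delta_n=O_P(n^{-1/2})$. With probability tending to one, $\hat\delta_n$ solves $E_\delta Y=\Pn Y$, is nonzero, and satisfies $n\le\hat\delta_n^{-4}$. On this event $\hat\delta_n\in\Delta$, and $p_{\hat\delta_n}$ is the empirical distribution of the data. So $g_n$ is the Euclidean length of $\sqrt n\,\Pn w_{\hat\delta_n}$. By \eqref{eq:w} and the finiteness of $\mathcal Y$, this vector equals $\Gn w_0+o_P(1)$, which is asymptotically standard bivariate normal. Hence $\hat S_n\leadsto\chi^2_2$. Since $c_\alpha=z_\alpha^2$, we obtain \eqref{eq:ex2}.

\section{Lemmas and Proofs}\label{app:proofs}
Sections \ref{ssec:rate} and \ref{ssec:size} prove Theorem \ref{thm:size}. Section \ref{ssec:general} is needed only for Theorem \ref{thm:general}.

\subsection{$\sqrt n$-consistency of $\hat\delta_n$}\label{ssec:rate}
\begin{lemma}\label{lem:bisect}
Let $f_t$, $t\in K\subset\R^k$, be measurable real functions with $|f_t-f_s|\le L|t-s|$ pointwise. For every $n$, every bounded $A\subset K$, and every $s\in A$,
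\[
\Big\|\sup_{t\in A}|\Gn(f_t-f_s)|\Big\|_{2k}\le10kL\diam A .
\]
\end{lemma}
\begin{proof}
The supremum is measurable by continuity in $t$. Fix $n$, and let $\rho$ be the least constant that can replace $10kL$ for all $A$ and $s$. The Lipschitz condition gives $\rho\le2L\sqrt n<\infty$.

Enclose $A$ in a cube of side $\diam A$ and halve each side. This splits $A$ into at most $2^k$ nonempty sets $A_j$ of diameter at most $\frac12\diam A$. Choose $s_j\in A_j$. Then
\[
\sup_{t\in A}|\Gn(f_t-f_s)|\le\max_j\Big(\sup_{t\in A_j}|\Gn(f_t-f_{s_j})|+|\Gn(f_{s_j}-f_s)|\Big).
\]
By \eqref{eq:moments}, the right side has $L^{2k}$ norm at most $\sqrt2(\rho/2+2kL)\diam A$. Therefore $\rho\le\rho/\sqrt2+2\sqrt2kL$, which implies $\rho\le10kL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Jensen's inequality and identification give $E\ell_\delta<0$ for $\delta\ne0$. The negative definite Hessian near zero, and continuity and compactness elsewhere, then give $c>0$ such that $E\ell_\delta\le-c|\delta|^2$ on all of $\Theta_\delta$.

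For $t\in\sqrt n\,\Theta_\delta$, put $f_t=\sqrt n\,\ell_{t/\sqrt n}$. This family is $L$-Lipschitz in $t$, $f_0=0$, and
\begin{equation}\label{eq:Lambda}
\Lambda_n(t):=n\big(\M_n(t/\sqrt n)-\M_n(0)\big)=\Gn f_t+nE\ell_{t/\sqrt n}\le\Gn f_t-c|t|^2 .
\end{equation}
For $R>0$, cover $\{|t|\ge R\}$ by the shells $2^jR\le|t|\le2^{j+1}R$. Lemma \ref{lem:bisect}, applied to the sets $\{|t|\le2^{j+1}R\}$ with $s=0$, yields
\[
E\sup_{|t|\ge R}\frac{|\Gn f_t|}{|t|^2}\le\sum_{j\ge0}\frac{10kL\,2^{j+2}R}{4^jR^2}=\frac{80kL}{R},
\]
where an empty supremum is zero. The point $\hat t=\sqrt n\,\hat\delta_n$ satisfies $\Lambda_n(\hat t)\ge-o_P(1)$. If $|\hat t|\ge R$ and $\Lambda_n(\hat t)\ge-cR^2/2$, then \eqref{eq:Lambda} forces the supremum above to be at least $c/2$. By Markov's inequality, $\limsup_nP(|\hat t|\ge R)\le160kL/(cR)$, which tends to zero as $R\to\infty$.
\end{proof}

\subsection{Asymptotic Size of the Score Test}\label{ssec:size}
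\begin{lemma}\label{lem:cone}
Let $V$ be positive definite. Then $\bar\alpha(V)\ge1/2$. If $x_n\leadsto Z\sim N(0,V)$ and the symmetric matrices $V_n$ converge to $V$ in probability, then
\[
P\big(S(x_n,V_n)>c_\alpha(V)\big)\to P\big(S(Z,V)>c_\alpha(V)\big)=\min\{\alpha,\bar\alpha(V)\}.
\]
\end{lemma}
\begin{proof}
Write $S(x,V)=\sup_{h\in\cV}(2h'V^{-1}x-h'V^{-1}h)$ and maximize along each ray. This gives
\[
S(x,V)=\max\{T(x,V),0\}^2,\qquad T(x,V)=\max_{h\in\overline{\cV},\,|h|=1}\frac{h'V^{-1}x}{(h'V^{-1}h)^{1/2}} .
\]
The function $T$ is jointly continuous, and it is convex and positively homogeneous in $x$. Moving $x$ in the direction of a maximizing $h$ strictly increases $T$. Each level set $\{T=c\}$ thus lies in the boundary of the convex set $\{T\le c\}$ and is Lebesgue null. So $T(Z,V)$ has no atoms.

For $c\ge0$ we have $\{S>c\}=\{T>\sqrt c\}$, and the convergence follows from $T(x_n,V_n)\leadsto T(Z,V)$. The function $c\mapsto P(S(Z,V)>c)$ is continuous on $[0,\infty)$ and decreases from $\bar\alpha(V)$ to zero, which gives the equality. Finally, any single $h$ shows that $P(T(Z,V)>0)\ge1/2$.
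\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
By \eqref{eq:mean}, $m(0)=0$. Proposition \ref{prop:rate}, Assumption \ref{as:equi}, and the differentiability of $m$ give
\begin{equation}\label{eq:gn}
g_n=\Gn a_{\hat\delta_n}+\sqrt n\,m(\hat\delta_n)=\Gn a+D\hat t+o_P(1).
\end{equation}
If $D=0$, the central limit theorem yields $g_n\leadsto N(0,V_0)$. Assumption \ref{as:score} (iii) and Proposition \ref{prop:rate} give $\hat I\to I$ in probability. Lemma \ref{lem:cone} completes the proof.
\end{proof}

\subsection{Correlated Scores}\label{ssec:general}
\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $J=I_{\delta\delta}$. Equation \eqref{eq:gn} and the consistency of $\hat I$ did not use $D=0$, so we begin by identifying $\hat t$ and $D$.

\medskip\noindent
\emph{Step 1: $J$ is nonsingular, and $\hat t=J^{-1}\Gn b+o_P(1)$.}
With $h=0$, \eqref{eq:dqm} says that $(e^{\ell_{\tau v}/2}-1)/\tau\to v'b/2$ in $L^2(P)$. Since $|\ell_{\tau v}|\le L\tau|v|$, it follows that $\ell_{\tau v}/\tau\to v'b$ in $L^2(P)$. After changing $b$ on a null set, $|v'b|\le L|v|$ for all $v$. Both $\ell_{\tau v}/\tau$ and $v'b$ are $L$-Lipschitz in $v$, so the convergence is uniform over $|v|=1$:
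\begin{equation}\label{eq:lin}
\|\ell_\delta-\delta'b\|_2=o(|\delta|).
\end{equation}
Expanding $Ee^{\ell_\delta}=1$ gives
\[
E\ell_\delta=-\tfrac12E\ell_\delta^2+O(|\delta|^3)=-\tfrac12\delta'J\delta+o(|\delta|^2).
\]
Thus $-J$ is the Hessian of $\M$, and $J$ is positive definite.

The functions $r_t=f_t-t'b$ are $2L$-Lipschitz in $t$, and $\|r_t\|_2\to0$ for each $t$ by \eqref{eq:lin}. Cut $[-R,R]^k$ into $N^k$ equal cubes with centers $t_j$. For large $n$, Lemma \ref{lem:bisect} and \eqref{eq:moments} give
\[
E\sup_{|t|\le R}|\Gn r_t|\le\sum_j\|r_{t_j}\|_2+N^{1/2}\,\frac{40kLR}{N}.
\]
Let $n\to\infty$ and then $N\to\infty$. By \eqref{eq:Lambda}, $\Lambda_n(t)=t'\Gn b-\frac12t'Jt+o_P(1)$ uniformly on bounded sets. Both $\hat t$ and $t^*=J^{-1}\Gn b$ are $O_P(1)$, and $t^*\in\sqrt n\,\Theta_\delta$ with probability tending to one. Hence
\[
-o_P(1)\le\Lambda_n(\hat t)-\Lambda_n(t^*)=-\tfrac12(\hat t-t^*)'J(\hat t-t^*)+o_P(1),
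\]
which proves $\hat t-t^*=o_P(1)$.

\medskip\noindent
\emph{Step 2: $D=-I_{\beta\delta}$.}
Fix $v$ and put $\delta_n=v/\sqrt n$. The functions $a_{\delta_n}$ are bounded in $L^2(P)$ by Assumption \ref{as:score} (iii). By \eqref{eq:mean} and \eqref{eq:lin},
\[
\sqrt n\,m(\delta_n)=-E\big[a_{\delta_n}\sqrt n(e^{\ell_{\delta_n}}-1)\big]=-E[a_{\delta_n}b'v]+o(1).
\]
The left side tends to $Dv$. Since the observations are independent and $Eb=0$,
\[
E[(a_{\delta_n}-a)\,b'v]=E\big[\Gn(a_{\delta_n}-a)\,\Gn(b'v)\big].
\]
On the right, the first factor is bounded in $L^2$ and is $o_P(1)$ by Assumption \ref{as:equi}. The second is bounded in $L^4$ by \eqref{eq:moments}. Their product is $o_P(1)$ and bounded in $L^{4/3}$, so its mean tends to zero. Therefore $Dv=-E[ab']v$.

\medskip\noindent
\emph{Step 3: the limit law and part (i).}
Equation \eqref{eq:gn} now reads $g_n=\Gn(a-I_{\beta\delta}J^{-1}b)+o_P(1)$, so $g_n\leadsto N(0,V_*)$. Since $\hat V_*\to V_*$ in probability, Lemma \ref{lem:cone} gives (i).

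\medskip\noindent
\emph{Step 4: part (ii).}
Let $Z_*\sim N(0,V_*)$ and $\xi\sim N(0,DJ^{-1}D')$ be independent, so that $Z_*+\xi\sim N(0,V_0)$. Because $\alpha<1/2$, Lemma \ref{lem:cone} shows that $c_\alpha>0$. The set $C=\{x:T(x,V_0)\le\sqrt{c_\alpha}\}$ is thus a closed convex neighborhood of zero. Put $p(x)=P(Z_*+x\in C)$. The same lemma gives $Ep(\xi)=1-\alpha$.

By homogeneity, each ray from the origin meets $\{z:T(V_*^{1/2}z,V_0)=\sqrt{c_\alpha}\}$ at most once. This set is therefore null, even if $V_*$ is singular, and $P(\hat S_n>c_\alpha)\to1-p(0)$. Suppose, for a contradiction, that $p(0)\le1-\alpha$.

Ehrhard's (1983) inequality states that, for the standard Gaussian measure $\gamma_d$, closed convex sets $A,B\subset\R^d$ of positive measure, and $\lambda\in(0,1)$,
\[
\Phi^{-1}\big(\gamma_d(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma_d(A))+(1-\lambda)\Phi^{-1}(\gamma_d(B)).
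\]
Applied to the sets $\{z:V_*^{1/2}z+x\in C\}$, it shows that $\Phi^{-1}\circ p$ is concave on $\{p>0\}$. Near zero, $p>0$ because zero is interior to $C$, and $p<1$ because closedness of $C$ makes $p$ upper semicontinuous. So $\Phi^{-1}\circ p$ has a supergradient $u$ at zero, and $p(x)\le\Phi(z_\alpha+u'x)$ for all $x$. It follows that
\[
\Phi(z_\alpha)=Ep(\xi)\le E\Phi(z_\alpha+u'\xi)=\Phi\Big(\frac{z_\alpha}{\sqrt{1+\operatorname{Var}(u'\xi)}}\Big).
\]
As $z_\alpha>0$, this forces $u'\xi=0$, and then $p(\xi)=1-\alpha$, almost surely.

However, $D\ne0$ and $\cV$ spans $\R^d$, so $h'V_0^{-1}\xi$ is a nondegenerate normal variable for some $h\in\cV$. The linear function $h'V_0^{-1}x$ is bounded above on $C$, so $p(x)\to0$ as $h'V_0^{-1}x\to\infty$. Hence $p(\xi)<1-\alpha$ with positive probability, a contradiction.
\end{proof}

\end{document}
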